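\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\nB}[1]{\lVert #1\rVert_{\mathcal B}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Weighted Parallel Trends with Unknown Shock Distributions:
Consistency and the Minimax Rate in Long Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under weighted parallel trends, the untreated mean path of each treated unit
is parallel to an unknown convex combination of donor paths. With few noisy
donors, synthetic-control weights generally miss this combination however
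long the panel is. This paper determines how accurately the time-averaged
effect on the treated can be estimated. Shocks are independent across units
and weakly dependent over time. Their laws are unknown, unit-specific and
time-invariant, with a bounded moment of some order $p>1$. Pre-treatment trend
gaps are bounded, each donor's trend is an affine combination of the other
units' trends, and post-treatment shifts are bounded relative to pre-treatment
variation. One convex quadratic program per treated unit then gives a
uniformly consistent estimator, with as few as two donors and without
instruments, known variances or strong factors. With $L$ pre-treatment periods
and valid weights spread over at least $m$ effective donors, the minimax error
has order $\sqrt{\log\log L/(m\log L)}$. If shock laws may change over time,
or a donor may have a trend of its own, the order under bounded variances is
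$m^{-1/2}$. These rates hold when the number of donors is between about $2m$
and a small power of $L$, the evaluation window is long enough, the panel
length is polynomial in $L$, and a fixed share of the evaluated periods
follows the last adoption.
\end{abstract}

\section{Introduction}

A synthetic control \citep{abadie2010} compares a treated unit with a weighted
average of donors. With an intercept \citep{doudchenko2016,fermanpinto2021}
the comparison becomes a weighted difference-in-differences, and
\citet{benmichael2022} carry it over to staggered adoption.
\citet{guggisberg2025} proposes to justify this estimator without a factor or
autoregressive model. His ingredients are weighted parallel trends, dispersed
weights, a long pre-treatment period, and independent shocks that need not be
sub-Gaussian. The central question is whether such assumptions suffice to
estimate the average treatment effect on the treated (ATT) when the weights
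must be learned.

The obstacle is noise in the donors. Least squares trades balance of the
trends against the variance of the weighted shocks, so with a fixed donor pool
it converges to the wrong weights \citep{fermanpinto2021}. The bias can vanish
when valid weights are spread over a growing number of donors
\citep{ferman2021,arkhangelsky2021,hirshberg2021}, and it can be removed when
additional series serve as proxies \citep{shi2023}. \citet{liu2025} studies the
same identifying assumption when micro-data reveal the mean paths. None of
these remedies applies to a small set of noisy series, all of which may be
needed as donors.

This paper treats that case. Apart from weighted parallel trends, the model has
independent units with time-invariant shock laws, bounded trend gaps, no trend
private to one donor, and limited extrapolation
(Assumptions~\ref{a:sutva}--\ref{a:shock}). There are three results.

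\begin{enumerate}[(i)]
\item Weights that balance certain reweighted pre-treatment gaps are uniformly
consistent for the time-averaged ATT (Theorem~\ref{t:finite}). They solve a
convex quadratic program. The shocks may be serially dependent and may have
infinite variance. With a fixed donor pool, bounded variances and no weak
trends, the same estimator has the parametric rate.
\item The minimax error has order
\[
\sqrt{\frac{\log\log L}{m\,\log L}},
\]
where $L$ is the pre-treatment length and $m$ is a lower bound on the
effective number of donors (Theorem~\ref{t:minimax}). Heavy tails do not
worsen this order, and more treated units do not improve it.
\item If shock laws may vary over time, or private trends are allowed, or trend
gaps may grow like $\sqrt{\log T}$ in a panel of length $T$, the order under
bounded variances is $m^{-1/2}$ (Theorem~\ref{t:floor}). The ordinary
intercept-shifted estimator is then rate-optimal, and no estimator is
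uniformly consistent for bounded $m$.
\end{enumerate}
Results (ii) and (iii) concern long panels with relatively few donors
(Assumption~\ref{a:scheme}). Their lower bounds need about $2m$ donors or more.
They match the upper bounds when a fixed share of the evaluated periods follows
the last adoption, which is automatic for a bounded number of treated units.

The closest earlier work is on errors in variables. \citet{reiersol1950} showed
that non-normality of a latent regressor identifies a linear relation.
\citet{benmoshe2021} extends this to several regressors and constructs an
estimator from derivatives of the log characteristic function. It is root-$n$
consistent at a fixed distribution, under random sampling, exponential moments
and no multicollinearity. Identification through non-normality is therefore
classical. So is the removal of independent components by finite differences
\citep{kagan1973}. Polynomial extrapolation of a characteristic function is
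used by \citet{meister2007} and by \citet{gassiat2022}, who obtain powers of
$\log\log n/\log n$ for deconvolving a density with unknown noise.
\citet{kotekal2024} finds the same ratio for estimating a Gaussian variance
when the means are bounded and unknown. The quadrature device in the lower
bound follows \citet{wuyang2020}. What appears to be new is a guarantee that is
uniform over bounded trends, including collinear and nearly Gaussian ones, in
the presence of arbitrary time effects, together with the sharp joint
dependence on $L$ and $m$.

\section{Setup and notation}

The panel covers periods $t=1,\dots,T$. It contains $N\ge2$ never-treated
donors, labelled $1,\dots,N$, and a set $\mathcal J$ of $J$ treated units.
Unit $j\in\mathcal J$ adopts at a non-random date $T_j\le T-K$, where $K$ is the
length of the evaluation window. Put $L_j=T_j-1$ and $L=\min_jL_j$. Untreated
outcomes are
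\[
Y^0_{it}=\mu_{it}+\varepsilon_{it},\qquad \E[\varepsilon_{it}]=0,
\]
with non-random $\mu_{it}$. The letter $C$ denotes absolute constants, which
may change from line to line.

\paragraph{Observed data and estimand.}
The analyst observes the outcomes $Y_{it}$ and the adoption dates. With
$\tau_{jk}$ the effect on unit $j$ in period $T_j+k$, the target is
\[
\ATT=\frac1{JK}\sum_{j\in\mathcal J}\sum_{k=1}^K\tau_{jk}.
\]

\paragraph{Estimator.}
Fix a treated unit $j$ and give it the label $0$. Vectors are indexed by
$0,\dots,N$, with standard basis $e_0,\dots,e_N$, and their dependence on $j$
is suppressed. A \emph{contrast} is a vector whose entries sum to zero. A
\emph{donor contrast} also has zero in position $0$. A \emph{pair} is a
contrast $e_i-e_l$ with $i\ne l$. For $w$ in the simplex
$\Delta\subset\mathbb R^N$, write $\beta(w)=(1,-w)$.

Let $Z_t=Y_t-L_j^{-1}\sum_{s<T_j}Y_s$. Given weights $\hat w_j\in\Delta$, the
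intercept-shifted estimator is
\begin{equation}\label{e:est}
\widehat\ATT=\frac1{JK}\sum_{j\in\mathcal J}\sum_{k=1}^K
\beta(\hat w_j)^\top Z_{T_j+k}.
\end{equation}
The \emph{ordinary weights} minimise $\sum_{t<T_j}(\beta(w)^\top Z_t)^2$ over
$\Delta$.

The proposed weights use a different measure of imbalance. For contrasts $a$
and $u$, and $\iota=\sqrt{-1}$, define the \emph{tilted gap}
\[
\hat g_a(u)=\frac{\sum_{t<T_j}(a^\top Z_t)\,e^{\iota u^\top Z_t}}
{\sum_{t<T_j}e^{\iota u^\top Z_t}},
\]
and set it to zero if the denominator has modulus below $L_j/4$. Let
$\mathcal B$ be the set of triples $B=(b_1,b_2,b_3)$ of pairs such that no unit
appears in all three. Let $I=[-1/20,1/20]$. For a function $g$ of contrasts and
$v\in I^3$, put
\begin{gather*}
\nabla_Bg(v)=\sum_{S\subseteq\{1,2,3\}}(-1)^{3-|S|}\,
g\Bigl(\sum_{r\in S}v_rb_r\Bigr),\\
\nB{g}^2=\frac1{|\mathcal B|}\sum_{B\in\mathcal B}\|\nabla_Bg\|^2 .
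\end{gather*}
For functions on $I$ or $I^3$, $\|\cdot\|$ is the $L^2$ norm under the uniform
distribution. The \emph{tilted weights} are
\begin{equation}\label{e:qp}
\hat w_j\in\argmin_{w\in\Delta}\ \nB{\hat g_{\beta(w)}}^2 .
\end{equation}
Since $\hat g_a$ is linear in $a$, this is a convex quadratic program. Adding
arbitrary unit and time effects to the outcomes changes neither
\eqref{e:qp} nor \eqref{e:est}.

The reason for this criterion is that independent shocks enter the population
tilted gap as a sum of functions of one coordinate of $u$ each. Every such
function is annihilated by $\nabla_B$.

\section{Assumptions}

Theorem~\ref{t:finite} uses Assumptions~\ref{a:sutva}--\ref{a:shock}.
Theorems~\ref{t:minimax} and~\ref{t:floor} add Assumption~\ref{a:scheme}.

\begin{assump}[No anticipation or interference]\label{a:sutva}
$Y_{it}=Y^0_{it}$ for donors, and for treated units before adoption. For
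$k\ge0$, $Y_{j,T_j+k}=Y^0_{j,T_j+k}+\tau_{jk}$ with $\tau_{jk}$ non-random.
\end{assump}

The next assumption is the identifying restriction. \citet{guggisberg2025}
states it for pre-treatment periods. It has to continue through the evaluation
window, since otherwise the counterfactual is unrestricted.

\begin{assump}[Weighted parallel trends]\label{a:wpt}
There is $c\in[1/N,1]$ such that each $j\in\mathcal J$ has weights
$w_j\in\Delta$ with $\sum_iw_{ij}^2\le c$ for which
$\mu_{jt}-\sum_iw_{ij}\mu_{it}$ is constant over $t\le T_j+K$.
\end{assump}

The effective number of donors is at least $m=1/c$. The value $c=1$ imposes no
dispersion, and the weights need not be unique.

For the fixed unit $j$, form $X_t$ by demeaning $\mu_t$ over $t<T_j$ and then
subtracting coordinate $0$ from every coordinate. The second operation changes
no contrast. Define
\[
\sigma_j^2(a)=\frac1{L_j}\sum_{t<T_j}(a^\top X_t)^2,
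\qquad
\delta_j=\frac1K\sum_{k=1}^KX_{T_j+k}.
\]
If two donors move together before adoption and separate afterwards, the data
cannot show which of them the treated unit would have followed.
Assumption~\ref{a:extrap} limits such separation.

\begin{assump}[Limited extrapolation]\label{a:extrap}
For some $\chi\ge1$, $|a^\top\delta_j|\le\chi\,\sigma_j(a)$ for every $j$ and
every donor contrast $a$.
\end{assump}

Ordinary parallel trends may fail in any pattern, but by a bounded amount. A
trend common to all units is unrestricted.

\begin{assump}[Bounded trend gaps]\label{a:bound}
For all donors $i,l$ and all $s,t<\max_jT_j$,
$|(\mu_{it}-\mu_{is})-(\mu_{lt}-\mu_{ls})|\le1$.
\end{assump}

With Assumption~\ref{a:wpt}, this gives $|d^\top X_t|\le1$ for every pair $d$
and $t<T_j$, including pairs that contain the treated unit.

A movement confined to one donor may be indistinguishable from that donor's
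shocks. Assumption~\ref{a:private} excludes this by asking each donor to
satisfy weighted parallel trends itself. Here negative weights are allowed, and
the treated unit may receive weight.

\begin{assump}[No private trends]\label{a:private}
For some $M\ge2$, every $j$ and every donor $i$, there is a contrast $\gamma$
with $\gamma_i=1$, $\|\gamma\|_1\le M$ and $\gamma^\top X_t=0$ for all $t<T_j$.
\end{assump}

If every $w_{ij}\ge2/M$, this follows from Assumption~\ref{a:wpt} with
$\gamma=-\beta(w_j)/w_{ij}$, and it then places no restriction on the donors'
trends. It also holds for some $M$, whatever the weights, in a model with at
most $N-1$ factors and loadings in general position.

\begin{assump}[Shocks]\label{a:shock}
(a) In each period the shocks are independent across units. For some
$p\in(1,2]$ and $D\ge1$, $\E|\varepsilon_{it}|^p\le1$ and
\[
\Var\Bigl(\sum_tf_t(\varepsilon_t)\Bigr)\le D\sum_t\Var f_t(\varepsilon_t)
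\]
for all square-integrable functions $f_t$ of the period-$t$ shocks.
(b) The law of $\varepsilon_{it}$ may depend on $i$ but not on $t$.
\end{assump}

The variance inequality holds with $D=1$ for independent periods. It holds with
$D=1+2\sum_k\rho_k$ if the maximal correlation at lag $k$ is at most $\rho_k$.
The bounds of $1$ in Assumptions~\ref{a:bound} and~\ref{a:shock} fix the unit
of measurement, so the analyst must know some upper bound on these two scales.
Sample means over $n$ periods converge at the rate
\[
r_n=(D/n)^{1-1/p}.
\]

\begin{assump}[Asymptotic scheme]\label{a:scheme}
For a fixed $\alpha\in(0,1)$,
\begin{enumerate}[(i)]
\item $(MN)^{16}\,r_L\le L^{-\alpha}$,
\item $N^2r_K\le(\log L)^{-2}$, and
\item $T\le L^{1/\alpha}$.
\end{enumerate}
\end{assump}

Thus the donor pool may grow like a small power of $L$. No attempt is made to
optimise the exponent. For fixed $N$, $D$ and $p$, part (ii) needs $K$ to be
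only a power of $\log L$. There is no restriction on $J$.

\section{Results}

Theorem~\ref{t:finite} bounds the error of the tilted weights in finite
samples. Lemma~\ref{l:stab} is the deterministic inequality behind it.
Theorem~\ref{t:minimax} gives the minimax rate, and Theorem~\ref{t:floor} shows
what is lost when the assumptions are relaxed. The appendix contains all
proofs. Write $\ell(x)=\log\log x/\log x$.

\begin{thm}[Finite-sample error of the tilted weights]\label{t:finite}
Let Assumptions~\ref{a:sutva}--\ref{a:shock} hold, let $\widehat\ATT$ use the
weights \eqref{e:qp}, and put $\eta=(MN)^4r_L$.
\begin{enumerate}[(a)]
\item If $\eta\le1/20$, then
\[
\E|\widehat\ATT-\ATT|\le C\chi\sqrt{\ell(1/\eta)}+5N(r_L+r_K).
\]
\item Suppose that, for some $\Gamma\ge2$ and every $j$, each nonzero
eigenvalue of the quadratic form $\sigma_j^2$ on donor contrasts is at least
$N/\Gamma$. Then
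\[
\E|\widehat\ATT-\ATT|\le\Gamma^{C\Gamma}\chi\,\eta+5N(r_L+r_K).
\]
\end{enumerate}
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item For fixed $N,M,p,D,\chi$, part (a) gives uniform consistency as
$L,K\to\infty$, for any number of treated units and any adoption dates.
\item Part (b) is a strong-factor condition with the number of factors left
free. With $p=2$ and the other parameters fixed, the error is
$O(L^{-1/2}+K^{-1/2})$. No skewness or kurtosis is assumed to be nonzero.
\item The estimator does not depend on $c,\chi,M,p,D$ or $\Gamma$.
\end{enumerate}

The following instance of the bias described by \citet{fermanpinto2021} shows
that the change of criterion matters.

\begin{example}[Two donors]\label{x:two}
Take one treated unit, an even $L$ and independent standard normal shocks. Let
$x_t=(-1)^t/2$ before adoption and $x_t=1/2$ afterwards, and let
$(\mu_{0t},\mu_{1t},\mu_{2t})=(x_t/4,\,x_t,\,0)$. The conditions of
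Theorem~\ref{t:finite}(b) hold with $\chi=1$, $M=8$ and $\Gamma=16$. As a
function of the weight $w$ on donor $1$, the mean squared pre-treatment gap
converges to
\[
\tfrac14\bigl(w-\tfrac14\bigr)^2+1+w^2+(1-w)^2 .
\]
Its minimiser is $17/36$, whereas the valid weight is $1/4$. As
$L,K\to\infty$, the error of the ordinary estimator tends to $-1/9$, with or
without a vanishing ridge penalty. The tilted weights have error
$O(L^{-1/2}+K^{-1/2})$.
\end{example}

To state the lemma, let $\mathcal Q$ be the set of mean-zero laws of a vector
$X\in\mathbb R^{N+1}$ with the following properties. First, $X_0=0$ and
$|d^\top X|\le1$ for all pairs $d$. Second, for each $i\in\{0,\dots,N\}$ there
is a contrast $\gamma$ with $\gamma_i=1$, $\|\gamma\|_1\le M$ and
$\gamma^\top X=0$. Such a $\gamma$ is called a \emph{relation for $i$}. By
Assumptions~\ref{a:wpt}, \ref{a:bound} and~\ref{a:private}, the empirical law
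$Q_j$ of $(X_t)_{t<T_j}$ belongs to $\mathcal Q$. Define
\[
g^Q_a(u)=\frac{\E_Q[(a^\top X)e^{\iota u^\top X}]}{\E_Q[e^{\iota u^\top X}]} .
\]

\begin{lemma}[Tilted gaps control second moments]\label{l:stab}
Let $Q,Q'\in\mathcal Q$, let $d$ be a pair, and let $R\ge2$.
\begin{enumerate}[(a)]
\item If $a$ is a contrast with $|a^\top X|\le\zeta$ under $Q$, then
\[
|\Cov_Q(a^\top X,d^\top X)|\le\frac{3\zeta}R+R^{CR}M^4N^3\,\nB{g^Q_a}.
\]
\item With the maximum taken over pairs $d'$,
\[
|\Var_Q(d^\top X)-\Var_{Q'}(d^\top X)|
\le\frac6R+R^{CR}M^8N^3\max_{d'}\nB{g^Q_{d'}-g^{Q'}_{d'}}.
\]
\end{enumerate}
\end{lemma}

The operator $\nabla_B$ discards all cumulants of order below four. The lemma
says that boundedness and the linear relations nevertheless recover the second
moments.

Let $\mathcal M$ be the class of data-generating processes that satisfy
Assumptions~\ref{a:sutva}--\ref{a:shock} for given $N,T,K$, adoption dates and
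constants $c,\chi,M,p,D$. Its minimax risk is
\[
\mathcal R(\mathcal M)=\inf_{\hat\theta}\ \sup_{\mathcal M}\
\E|\hat\theta-\ATT|,
\]
where $\hat\theta$ ranges over all functions of the observed panel. Let $\pi$
be the share of indices $(j,k)\in\mathcal J\times\{1,\dots,K\}$ with
$T_j+k\ge\max_lT_l$. The lower bounds use the condition
\begin{equation}\label{e:room}
M\ge6,\qquad
N=2\lceil1/c\rceil\quad\text{or}\quad N\ge2\lceil1/c\rceil+2 .
\end{equation}
Some room of this kind is needed, because $c=1/N$ forces the weights to be
uniform and hence known.

\begin{thm}[Minimax rate]\label{t:minimax}
There is a constant $C_\alpha$, depending only on $\alpha$, such that under
Assumption~\ref{a:scheme} and for $L\ge C_\alpha$,
\[
\mathcal R(\mathcal M)\le C_\alpha\,\chi\sqrt{\frac{c\,\log\log L}{\log L}} .
\]
If \eqref{e:room} also holds, then
\[
\mathcal R(\mathcal M)\ge\frac{\pi}{C_\alpha}\,\chi
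\sqrt{\frac{c\,\log\log L}{\log L}} .
\]
The lower bound remains true if the shocks are known to be Gaussian and
independent over time.
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item Always $\pi\ge1/J$. If all adoptions occur within $K/2$ periods of one
another, then $\pi\ge1/2$ for any $J$. Sharpness is not claimed when
$\pi\to0$, where not-yet-treated units can carry more information.
\item For bounded $m=1/c$, the tilted weights attain the upper bound by
Theorem~\ref{t:finite}(a). The factor $\sqrt c$ is obtained with a
minimum-distance estimator that uses $c,M,p,D$. No efficient algorithm is
claimed for that estimator.
\item The hard cases are weak trends, with variance of order $\ell(L)$, whose
values over time are distributed almost like a Gaussian sample.
\end{enumerate}

Now consider three larger classes. In $\mathcal M_1$,
Assumption~\ref{a:shock}(b) is dropped. In $\mathcal M_2$,
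Assumption~\ref{a:private} is dropped. In $\mathcal M_3$, the bound $1$ in
Assumption~\ref{a:bound} is replaced by $\sqrt{\log T}$.

\begin{thm}[Error floor under weaker assumptions]\label{t:floor}
Let $p=2$, let Assumption~\ref{a:scheme} and \eqref{e:room} hold, and let
$L\ge C_\alpha$. For $r=1,2,3$,
\[
\frac{\pi}{C}\,\chi\sqrt c\ \le\ \mathcal R(\mathcal M_r)\ \le\ C\chi\sqrt c .
\]
The ordinary weights attain the upper bound, even when all three relaxations
are made together.
\end{thm}

\paragraph{Remarks.}
\begin{enumerate}[(i)]
\item For fixed $\chi$ and $\pi$ bounded away from zero, uniform consistency in
these classes is possible if and only if $m\to\infty$.
\item Theorem~3 of \citet{guggisberg2025} asserts consistency with estimated
weights for fixed $c$. It assumes that the unit-level pre-treatment imbalance
can be made to vanish. If that imbalance includes the shocks, the assumption
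forces the treated units' shocks to be negligible. If it refers to the means,
the processes used for $\mathcal M_1$ satisfy it. They have bounded,
independent shocks and allow $J\to\infty$. On the second reading, therefore,
no estimator is uniformly consistent under those assumptions.
\end{enumerate}

\section{Practical diagnostics}

A small placebo gap does not identify valid weights. In Example~\ref{x:two} the
invalid weights fit better than the valid ones. The effective number of donors
is informative, but as a rate and not as a threshold: the worst-case error of
the ordinary estimator scales as $m^{-1/2}$. Here $m$ describes the valid
weights, so raising the fitted count with a ridge penalty is no substitute.

The program \eqref{e:qp} supplies two further checks. By \eqref{e:xi} below,
$\E\nB{\hat g_{\beta(w_j)}}\le Cr_L$. A minimised imbalance far above $r_L$ is
therefore evidence against Assumptions~\ref{a:sutva}, \ref{a:wpt},
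\ref{a:bound} and~\ref{a:shock} taken together. Next, let $\hat\rho_j$ be the
minimum of $\nB{\hat g_a}$ over donor contrasts of unit Euclidean length. The
triangle inequality gives
\[
\hat\rho_j\,\|\hat w_j-w_j\|_2\le2\nB{\hat g_{\beta(w_j)}} .
\]
A value of $\hat\rho_j$ far above $r_L$ thus indicates that the data determine
the weights. The constants in this paper are not tuned, and these comparisons
concern orders of magnitude.

\section{Conclusion}

Weighted parallel trends can support consistent estimation with a handful of
noisy donors and no outcome model. Under the assumptions above, independence
across units and time-invariant shock laws separate trends from shocks, and a
quadratic program exploits the separation. The best uniform rate is
$\sqrt{\log\log L/(m\log L)}$, although strong trends permit the parametric
rate. If shock laws vary over time, trends can be private, or trend gaps can
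grow, only dispersion of the valid weights reduces the worst-case error.

Three questions remain open here: the rate for adoption calendars with
$\pi\to0$, an efficient algorithm attaining the factor $m^{-1/2}$, and the
behaviour of the tilted weights in panels of moderate length.

\appendix
\section{Proofs}

Except in the lower bounds, one treated unit $j$ is fixed. Write
$\beta=\beta(w_j)$ and $g_a=g_a^{Q_j}$, and let $\bar\varepsilon$ be the mean of
$\varepsilon_t$ over $t<T_j$. Note that $r_{L_j}\le r_L$.

\subsection{Sampling error}

\paragraph{Step 1 (Averages).}
Let $\varpi$ be a probability measure. Suppose
$|f_t(u,\varepsilon_t)|\le W_t$ for all $u$, where $W_t$ is a function of
$\varepsilon_t$ with $\E W_t^p\le1$. For a sum over any $n$ periods,
\begin{equation}\label{e:avg}
\E\Bigl\|\frac1n\sum_t(f_t-\E f_t)\Bigr\|_{L^2(\varpi)}\le3r_n .
\end{equation}
To see this, split $f_t$ according to whether $W_t>x$. The large part
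contributes at most $2x^{1-p}$. By Assumption~\ref{a:shock}(a), the small part
contributes at most $(Dx^{2-p}/n)^{1/2}$. Take $x=(n/D)^{1/p}$.

\paragraph{Step 2 (Reduction to trend imbalance).}
For any data-dependent $\hat w_j\in\Delta$, put $\hat\beta=\beta(\hat w_j)$.
The error for unit $j$, averaged over $k$, is
\[
\hat\beta^\top\delta_j+\hat\beta^\top
\Bigl(\frac1K\sum_{k=1}^K\varepsilon_{T_j+k}-\bar\varepsilon\Bigr).
\]
Assumption~\ref{a:wpt} gives $\beta^\top X_t=0$ for $t\le T_j+K$, and
$\hat\beta-\beta$ is a donor contrast. By Assumption~\ref{a:extrap}, the first
term is at most $\chi\sigma_j(\hat\beta)$ in absolute value. The entries of
$\hat\beta$ are at most one in absolute value, so applying \eqref{e:avg} to
each of the $N+1$ coordinates yields
\begin{equation}\label{e:reduce}
\E|\widehat\ATT-\ATT|
\le\chi\max_j\E\,\sigma_j(\beta(\hat w_j))+5N(r_L+r_K).
\end{equation}
This step uses only Assumptions~\ref{a:sutva}--\ref{a:extrap}
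and~\ref{a:shock}(a).

\paragraph{Step 3 (Population tilted gaps).}
Let $\mathcal U$ be the set of vectors $v_1b_1+v_2b_2+v_3b_3$ with $v\in I^3$
and pairs $b_r$. Put $U_t=X_t+\varepsilon_t$. For a pair $d$ and
$u\in\mathcal U$, define
\[
\hat\phi(u)=\frac1{L_j}\sum_{t<T_j}e^{\iota u^\top U_t},\qquad
\hat\phi_d(u)=\frac1{L_j}\sum_{t<T_j}(d^\top U_t)e^{\iota u^\top U_t},
\]
with expectations $\phi$ and $\phi_d$. For any pair $b$,
$\E|b^\top U_t|^p\le3^p$. Hence $|\phi-1|\le9/20$ and $|\phi_d/\phi|\le6$.
Independence across units and time invariance give
\[
\phi(u)=\E_{Q_j}[e^{\iota u^\top X}]\prod_l\E[e^{\iota u_l\varepsilon_{l1}}].
\]
Taking the logarithmic derivative in direction $d$,
\begin{equation}\label{e:split}
\frac{\phi_d(u)}{\phi(u)}=g_d(u)+\sum_ld_l\psi_l(u_l),\qquad
\psi_l(x)=\frac{\E[\varepsilon_{l1}e^{\iota x\varepsilon_{l1}}]}
{\E[e^{\iota x\varepsilon_{l1}}]} .
\end{equation}

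\paragraph{Step 4 (Estimated tilted gaps).}
If $|\hat\phi|\ge1/4$, then
$\hat g_d=\hat\phi_d/\hat\phi-d^\top\bar\varepsilon$. Otherwise $\hat g_d=0$
and $|\hat\phi-\phi|\ge1/4$. In both cases
\[
|\hat g_d-\phi_d/\phi|
\le4|\hat\phi_d-\phi_d|+24|\hat\phi-\phi|+|d^\top\bar\varepsilon| .
\]
By \eqref{e:avg}, for every probability measure $\varpi$ on $\mathcal U$,
\begin{equation}\label{e:gap}
\E\|\hat g_d-\phi_d/\phi\|_{L^2(\varpi)}\le Cr_L .
\end{equation}
For $B\in\mathcal B$ and any unit $l$, one of the three pairs has zero in
position $l$. So $\nabla_B$ annihilates $u\mapsto\psi_l(u_l)$. Applying
\eqref{e:gap} to each of the eight terms of $\nabla_B$ gives
\begin{equation}\label{e:xi}
\E\nB{\hat g_d-g_d}\le Cr_L .
\end{equation}
Set $\xi=\sum_{i=1}^N\nB{\hat g_{e_0-e_i}-g_{e_0-e_i}}$. Then
$\E\xi\le CNr_L$. By linearity, $\nB{\hat g_a-g_a}\le\xi$ whenever $a$ is a
pair or $a=\beta(w)$ with $w\in\Delta$.

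\subsection{Lemma~\ref{l:stab}}

\paragraph{Sketch of proof.}
Small triple differences and the linear relations make the tilted mean nearly
quadratic along a short imaginary segment. Analytic continuation makes it
nearly quadratic on the real interval $[-R,R]$. There it is a weighted average
of a bounded variable, so its slope at zero is $O(1/R)$. That slope is the
second moment to be bounded.

\begin{proof}
\emph{Notation.} Let $V$ be a random variable with $|V|\le\zeta$. Let $W$ be a
mean-zero random vector with $|b^\top W|\le2$ for all pairs $b$. Define
\[
F(z)=\frac{\E[Ve^{z^\top W}]}{\E[e^{z^\top W}]},\qquad
g(u)=F(\iota u),\qquad f(z)=F(zd),
\]
where the argument of $f$ is a complex scalar. Then
$f'(0)=\Cov(V,d^\top W)$. For contrasts $x,y$, define a function of $v\in I$
using directional derivatives:
\[
A(x,y)(v)=\partial_x\partial_yF(\iota vd)-\partial_x\partial_yF(0).
\]
It is bilinear in $(x,y)$, and $A(d,d)(v)=f''(\iota v)-f''(0)$.

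\paragraph{Step 1 (Extrapolation).}
The claim is that
\begin{equation}\label{e:extrap}
|f'(0)|\le2\zeta/R+R^{CR}\|A(d,d)\| .
\end{equation}
Write $f=\Psi/\Phi$ with $\Phi(z)=\E e^{zd^\top W}$, and put
$H=(f''-f''(0))\Phi^3$. Since
\[
f''\Phi^3=\Psi''\Phi^2-2\Psi'\Phi'\Phi-\Psi\Phi''\Phi+2\Psi(\Phi')^2,
\]
$H$ is entire and $|H(z)|\le48\zeta e^{6|z|}$. By Cauchy's estimate, its $n$th
Taylor coefficient is at most $48\zeta(6e/n)^n$ in modulus. Let $H_\kappa$ be
its Taylor polynomial of degree $\kappa-1$. If $\kappa\ge12eR$, then
\[
|H(z)-H_\kappa(z)|\le96\zeta(6e|z|/\kappa)^\kappa\qquad(|z|\le R).
\]
Expand $x\mapsto H_\kappa(\iota x/20)$ in Legendre polynomials. By Laplace's
integral formula, the $n$th Legendre polynomial has modulus at most
$(2|x|+1)^n$ at complex $x$. Its squared norm under the uniform law on $[-1,1]$
is $1/(2n+1)$. The Cauchy--Schwarz inequality gives
\[
\sup_{|z|\le R}|H_\kappa(z)|
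\le\kappa(41R)^\kappa\|H_\kappa(\iota\,\cdot)\|
\le(82R)^\kappa\|H_\kappa(\iota\,\cdot)\| .
\]
On the imaginary axis $|\Phi|\le1$, so $\|H(\iota\,\cdot)\|\le\|A(d,d)\|$.
Therefore
\[
\sup_{|z|\le R}|H(z)|
\le(82R)^\kappa\|A(d,d)\|+192\zeta(492eR/\kappa)^\kappa .
\]
With $\kappa=\lceil984eR\rceil$, the right side is at most
$\epsilon:=R^{CR}\|A(d,d)\|+\zeta/R^2$.

For real $z$, $|f(z)|\le\zeta$, and Jensen's inequality gives $\Phi(z)\ge1$.
Thus $|f''-f''(0)|\le\epsilon$ on $[-R,R]$. Taylor's formula at $R$ and $-R$
gives
\[
|f(R)-f(-R)-2Rf'(0)|\le R^2\epsilon .
\]
Hence $|f'(0)|\le\zeta/R+R\epsilon/2$, which proves \eqref{e:extrap}.

\paragraph{Step 2 (From differences to derivatives).}
Let $B=(d,b_2,b_3)\in\mathcal B$ and $G=\nabla_Bg$. Then
\[
\partial_{v_2}\partial_{v_3}G(v_1,0,0)=-A(b_2,b_3)(v_1).
\]
All denominators in $G$ have modulus at least $1-6/20$ on $I^3$, so the third
derivatives of $G$ are bounded by $C\zeta$. For $0<h\le1/20$, let
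$\omega(x)=3x/(2h^3)$ on $[-h,h]$. Integrating a quadratic polynomial in
$(v_2,v_3)$ against $\omega(v_2)\omega(v_3)$ extracts the coefficient of
$v_2v_3$. Also $\int|\omega|=3/(2h)$ and $\int\omega^2=3/(2h^3)$. Taylor's
formula therefore gives
\[
\Bigl|A(b_2,b_3)(v_1)+\iint G(v)\,\omega(v_2)\omega(v_3)\,dv_2\,dv_3\Bigr|
\le Ch\zeta .
\]
By the Cauchy--Schwarz inequality and $|\mathcal B|\le(N+1)^6$,
\[
\|A(b_2,b_3)\|\le C\bigl(h^{-3}N^3\nB g+h\zeta\bigr).
\]

Write $d=e_i-e_l$ and choose a third unit $o$. Put $b=e_i-e_o$ and
$b'=e_l-e_o$, so that $d=b-b'$. A contrast $x$ with $x_i=0$ equals
$\sum_{n\ne i,o}x_n(e_n-e_o)$, and each triple $(d,b,e_n-e_o)$ in this sum
belongs to $\mathcal B$. Consequently
\begin{equation}\label{e:deriv}
\|A(b,x)\|\le C\|x\|_1\bigl(h^{-3}N^3\nB g+h\zeta\bigr)
\qquad\text{if }x_i=0 .
\end{equation}
The same bound holds for $A(b',x)$ if $x_l=0$.

\paragraph{Step 3 (Part (a)).}
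Take $W=X$ and $V=a^\top X$. Let $\gamma^i$ and $\gamma^l$ be relations for $i$
and $l$. The function $F$ is constant in these two directions, so
\[
A(d,d)=A(b,d-\gamma^i)-A(b',d+\gamma^l).
\]
The vector $d-\gamma^i$ vanishes in position $i$, and $d+\gamma^l$ vanishes in
position $l$. By \eqref{e:extrap} and \eqref{e:deriv}, for an absolute
constant $C_1$,
\[
|\Cov_Q(a^\top X,d^\top X)|
\le2\zeta/R+R^{C_1R}M\bigl(h^{-3}N^3\nB{g^Q_a}+h\zeta\bigr).
\]
The choice $h=(20MR^{C_1R+1})^{-1}$ proves (a).

\paragraph{Step 4 (Part (b)).}
Let $X\sim Q$ and $X'\sim Q'$ be independent. For a contrast $a$, take
$W=X+X'$ and $V=a^\top(X-X')$. Then $g=g_a^Q-g_a^{Q'}$ and
\[
F=\partial_a\bigl(\log\E e^{z^\top X}-\log\E e^{z^\top X'}\bigr).
\]
Write $A(x,y,a)$ for the resulting $A(x,y)$. It is symmetric and trilinear. Let
$\gamma$ and $\gamma'$ be relations for $i$ under $Q$ and $Q'$. The first
logarithm is constant in direction $\gamma$, and the second in direction
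$\gamma'$. So $A(b,\gamma,\gamma')=0$, and
\[
A(b,d,d)=A(b,d-\gamma,d)+A(b,d-\gamma',\gamma).
\]
Expand the last argument as $\gamma=\sum_{n\ge1}\gamma_n(e_n-e_0)$. When $a$ is
a pair, \eqref{e:deriv} applies with $\zeta=2$. If $q$ denotes the maximum in
part (b), this gives
\[
\|A(b,d,d)\|\le CM^2(h^{-3}N^3q+h).
\]
The same argument, with the negatives of the relations for $l$, bounds
$A(b',d,d)$. Hence it bounds $A(d,d,d)$. For $a=d$,
\[
f'(0)=\Cov\bigl(d^\top(X-X'),\,d^\top(X+X')\bigr)
=\Var(d^\top X)-\Var(d^\top X').
\]
By \eqref{e:extrap}, this is at most $4/R+R^{C_2R}M^2(h^{-3}N^3q+h)$ in
absolute value, for an absolute constant $C_2$. Take
$h=(20M^2R^{C_2R+1})^{-1}$.
\end{proof}

\subsection{Theorem~\ref{t:finite}}

\begin{proof}
Put $\hat\beta=\beta(\hat w_j)$, $a=\hat\beta-\beta$ and
$\zeta=\max_{t<T_j}|a^\top X_t|$.

\paragraph{Step 1 (Basic inequality).}
Since $g_\beta=0$ and $\hat w_j$ solves \eqref{e:qp},
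\[
\nB{g_a}=\nB{g_{\hat\beta}}\le\nB{\hat g_{\hat\beta}}+\xi
\le\nB{\hat g_\beta}+\xi\le2\xi .
\]
Lemma~\ref{l:stab} is deterministic, so it applies to the random contrast $a$.
For every $R\ge2$,
\begin{equation}\label{e:master}
v:=\max_{d\text{ a pair}}|\Cov_{Q_j}(a^\top X,d^\top X)|
\le3\zeta/R+R^{CR}M^4N^3\xi .
\end{equation}

\paragraph{Step 2 (Arbitrary bounded trends).}
The identity $a=\sum_{i,l}w_{ij}\hat w_{lj}(e_i-e_l)$ shows that $\zeta\le1$ and
$\sigma_j^2(\hat\beta)=\sigma_j^2(a)\le v$. So, for some absolute $C_3\ge1$,
\[
\E\sigma_j^2(\hat\beta)\le3/R+R^{C_3R}\eta .
\]
Take $R=1/(2C_3\ell(1/\eta))$. If $R\ge2$, then $R^{C_3R}\le\eta^{-1/2}$, and so
$\E\sigma_j^2(\hat\beta)\le C\ell(1/\eta)$. If $R<2$, the same bound follows
from $\sigma_j(\hat\beta)\le1$. Jensen's inequality and \eqref{e:reduce} prove
(a).

\paragraph{Step 3 (Strong trends).}
Let $\tilde X_t$ be the orthogonal projection of $X_t$ onto the donor
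contrasts, and let $\tilde S=L_j^{-1}\sum_{t<T_j}\tilde X_t\tilde X_t^\top$.
Each $\tilde X_t$ lies in the range of $\tilde S$ and has Euclidean norm at
most $\sqrt N$. The eigenvalue condition gives
\[
|a^\top X_t|\le\sqrt N\,\frac\Gamma N\|\tilde Sa\|_2
\le\Gamma\|\tilde Sa\|_\infty\le\Gamma v .
\]
The last inequality holds because the donor entries of $\tilde Sa$ sum to zero
and differ from one another by at most $v$. So $\zeta\le\Gamma v$. With
$R=6\Gamma$ in \eqref{e:master}, it follows that
$\zeta\le\zeta/2+\Gamma^{C\Gamma}M^4N^3\xi$. Since
$\sigma_j(\hat\beta)\le\zeta$, taking expectations and using \eqref{e:reduce}
proves (b).
\end{proof}

\subsection{Theorem~\ref{t:minimax}}\label{s:minimax}

\begin{proof}
Steps 1--3 prove the upper bound, and Steps 4--7 prove the lower bound.

\paragraph{Step 1 (Pair variances up to unit offsets).}
Put $\Omega^Q_{il}=\Var_Q(X_i-X_l)$ and $\Omega=\Omega^{Q_j}$. With
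$h=\sqrt{r_L}/20$ and $d=e_i-e_l$, define
\[
\hat\Omega_{il}=\frac{\operatorname{Im}\hat g_d(hd)}h,\qquad
\nu_i=\frac{\operatorname{Im}\psi_i(h)}h .
\]
Now $g_d(hd)=\iota h\Omega_{il}+O(h^2)$ and
$\psi_l(-h)=\overline{\psi_l(h)}$. By \eqref{e:split}, and by \eqref{e:gap}
with a point mass,
\[
\xi':=\max_{i\ne l}|\hat\Omega_{il}-\Omega_{il}-\nu_i-\nu_l|
\quad\text{satisfies}\quad\E\xi'\le CN^2\sqrt{r_L}.
\]

\paragraph{Step 2 (Minimum-distance weights).}
Consider all $(w,Q)\in\Delta\times\mathcal Q$ such that $\|w\|_2^2\le c$ and
$\beta(w)^\top X=0$ under $Q$. Choose $(\check w,\check Q)$ among them,
measurably, within $r_L$ of the infimum of
\[
\mathcal D(Q)=\max_{d\text{ a pair}}\nB{\hat g_d-g^Q_d}
+\min_{\nu'\in\mathbb R^{N+1}}\max_{i\ne l}
|\hat\Omega_{il}-\Omega^Q_{il}-\nu'_i-\nu'_l| .
\]
The true $(w_j,Q_j)$ is feasible and has $\mathcal D(Q_j)\le\xi+\xi'$. So
\[
\mathcal D(\check Q)+\mathcal D(Q_j)\le\theta:=2\xi+2\xi'+r_L,
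\qquad\E\theta\le CN^2\sqrt{r_L}.
\]
Lemma~\ref{l:stab}(b) gives
\[
\epsilon:=\max_{i\ne l}|\Omega^{\check Q}_{il}-\Omega_{il}|
\le6/R+R^{CR}M^8N^3\theta .
\]
By Assumption~\ref{a:scheme}(i), $\E[M^8N^3\theta]\le CL^{-\alpha/2}$. Take $R$
to be a small multiple of $\alpha/\ell(L)$, so that $R^{CR}\le L^{\alpha/4}$.
Then $\E\epsilon\le C_\alpha\ell(L)$.

\paragraph{Step 3 (The gain from dispersion).}
The second term of $\mathcal D$ shows that there are numbers $z_i$ with
\[
\Omega^{\check Q}_{il}-\Omega_{il}=z_i+z_l+E_{il},\qquad
|E_{il}|\le\theta\qquad(i\ne l).
\]
Solving these equations on any three units gives
$|z_i|\le\frac32(\epsilon+\theta)$. Let $S$ and $\check S$ be the covariance
matrices of $Q_j$ and $\check Q$. For contrasts $a,a'$,
$a^\top Sa'=-\frac12\sum_{i\ne l}a_ia'_l\Omega_{il}$, and likewise for
$\check S$. Hence
\[
\Bigl|a^\top(\check S-S)a'-\sum_ia_ia'_iz_i\Bigr|
\le\tfrac12\|a\|_1\|a'\|_1\theta .
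\]
Put $\check\beta=\beta(\check w)$. Then $S\beta=0$ and
$\check S\check\beta=0$, and $\check\beta-\beta$ vanishes in position $0$.
Therefore
\begin{align*}
\sigma_j^2(\check\beta)
&=\check\beta^\top(S-\check S)(\check\beta-\beta)\\
&\le\sum_{i=1}^N\check w_i\,|\check w_i-w_{ij}|\,|z_i|+2\theta
\ \le\ 3c\epsilon+5\theta .
\end{align*}
Since $c\ge1/N$, Assumption~\ref{a:scheme} gives
$\E\theta\le CcL^{-\alpha/2}$ and
\begin{equation}\label{e:noise}
N(r_L+r_K)\le c\bigl(L^{-\alpha}+(\log L)^{-2}\bigr).
\end{equation}
So $\E\sigma_j^2(\check\beta)\le C_\alpha c\,\ell(L)$, and \eqref{e:reduce}
proves the upper bound.

\paragraph{Step 4 (Two models).}
The construction has parameters $\lambda\in\{0,1\}$, $s>0$ and an integer
$\kappa\le C_\alpha\log L$. It also uses a random variable $G$ with mean zero,
variance one and $|G|\le2\sqrt\kappa$. These are chosen in Step~6 and again in
the proof of Theorem~\ref{t:floor}. Put
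\[
P=\lceil1/c\rceil,\qquad t^*=\max_jT_j,\qquad y=\frac{\chi s}{12\sqrt P}.
\]
Draw $f_{bt}$, for $0\le b\le P$ and $t\le T$, as independent copies of $sG$.
Arrange $2P$ donors in $P$ couples. In models $+$ and $-$, couple $b\ge1$ has
means
\begin{align*}
+:&\quad(1+\lambda,\,-\lambda)\,f_{bt}
+(1+2\lambda)\,y\,(1,-1)\,1\{t\ge t^*\},\\
-:&\quad(-\lambda,\,1+\lambda)\,f_{bt}
+(1+2\lambda)\,y\,(1,-1)\,1\{t\ge t^*\}.
\end{align*}
Any remaining donors have mean $f_{0t}$ and weight zero. On each couple, every
treated unit has weights $(\lambda,1+\lambda)/((1+2\lambda)P)$ in model $+$,
and the reversed weights in model $-$. The squared weights sum to at most
$1/P\le c$.

The untreated mean of a treated unit is the corresponding weighted average,
which equals $\mp y\,1\{t\ge t^*\}$ in model $\pm$. Let its treatment effect be
$\pm y\,1\{t\ge t^*\}$. Its observed mean is then zero in both models, while
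\[
\ATT=\pm\pi y .
\]
Treated units and remaining donors have standard normal shocks. Given $f$, all
shocks will be independent across units and periods.
Assumptions~\ref{a:sutva} and~\ref{a:wpt} hold for every value of $f$.

If $\lambda=1$, Assumption~\ref{a:private} also holds. When donors $i$ and $l$
of a couple have loadings $2$ and $-1$, the contrast $e_i+2e_l-3e_0$ and half
of it are the required relations. By \eqref{e:room}, each remaining donor has
another with the same mean.

\paragraph{Step 5 (Limited extrapolation).}
Write $f_t=(f_{0t},\dots,f_{Pt})$. Let $\mathcal E$ be the event that two
conditions hold for every $j$. The means of $f_t$ over $t<T_j$ and over the
evaluation window have Euclidean norm at most $s/8$. The covariance matrix of
$f_t$ over $t<T_j$ has all eigenvalues at least $s^2/4$.

Since $P+1\le N$, it suffices that each coordinate mean is within
$s/(8\sqrt N)$ of zero and each pre-treatment second moment is within
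$s^2/(2N)$ of its expectation. There are at most $T$ distinct adoption dates,
so Hoeffding's inequality gives
\[
\Pr(\mathcal E^c)\le CTN^2
\Bigl(e^{-\min(K,L)/(C\kappa N)}+e^{-L/(C\kappa^2N^2)}\Bigr).
\]
Because $r_n\ge n^{-1/2}$, Assumption~\ref{a:scheme} implies $N\le L^{1/32}$ and
$K\ge N^4(\log L)^4$. Also $T\le L^{1/\alpha}$. So $\Pr(\mathcal E^c)\le1/16$
for $L\ge C_\alpha$.

Let $\Lambda_\pm$ be the donors' loading matrix on $f_t$, and let
$f^*=(y,2y,\dots,2y)$. Direct substitution shows that the donors' shift at
$t^*$ equals $\pm(\Lambda_\pm f^*-y\mathbf 1)$ in model $\pm$. For a donor
contrast $a$, the constant vector drops out. On $\mathcal E$,
\[
|a^\top\delta_j|\le\|\Lambda_\pm^\top a\|_2\,(3y\sqrt P+s/4),\qquad
\sigma_j(a)\ge\|\Lambda_\pm^\top a\|_2\,s/2 .
\]
Since $3y\sqrt P=\chi s/4$ and $\chi\ge1$, Assumption~\ref{a:extrap} holds on
$\mathcal E$.

\paragraph{Step 6 (The models are nearly indistinguishable).}
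Take $\lambda=1$ and $s\le1/16$. Give each couple independent normal shocks
with variances $(\frac12,\frac12+3s^2)$ in model $+$, and the reversed
variances in model $-$. Assumption~\ref{a:shock} holds. If $G$ were standard
normal, a couple's outcomes would have the same normal law in both models,
with variances $\frac12+4s^2$ and covariance $-2s^2$.

Instead, let $G$ have the $\kappa$-point Gauss--Hermite quadrature law, with
$\kappa\ge2$. Its moments up to order $2\kappa-1$ equal those of a standard
normal variable $G^\circ$ \citep[Section~3.4]{szego1975}. Its atoms are the
eigenvalues of the symmetric tridiagonal matrix with zero diagonal and
off-diagonal entries $\sqrt1,\dots,\sqrt{\kappa-1}$, so $|G|\le2\sqrt\kappa$.

Standardise a couple's shocks and rotate the plane so that only one coordinate
depends on $G$. That coordinate is $\varsigma G$ plus an independent standard
normal variable, where $\varsigma^2\le10s^2$. Its density is
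\[
\varphi(x)\sum_{n\ge0}\varsigma^n\,\E[G^n]\,\frac{\mathrm{He}_n(x)}{n!},
\]
where $\varphi$ is the standard normal density and the Hermite polynomials
satisfy $\int\varphi|\mathrm{He}_n|\le\sqrt{n!}$. For $n\ge2\kappa$, the $n$th
absolute moments of $G$ and $G^\circ$ are at most $(2n)^{n/2}$. Since
$n!\ge(n/e)^n$, replacing $G$ by $G^\circ$ changes the law, in total variation,
by at most
\[
\sum_{n\ge2\kappa}(2e\varsigma^2)^{n/2}
\le\sum_{n\ge2\kappa}(8s)^n\le2(8s)^{2\kappa}.
\]
Let $\mathbb P_\pm$ be the law of the whole observed panel, with $f$ random.
Couples and periods are independent under these laws. The other units are
independent of the couples and have the same law in both models. Thus
\begin{equation}\label{e:tv}
\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le4PT(8s)^{2\kappa}.
\end{equation}

Let $\kappa$ be the least integer with $\kappa^\kappa\ge16NT$, and put
$s=1/(16\sqrt\kappa)$. Then $\kappa\le C_\alpha/\ell(L)$, and the right side of
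\eqref{e:tv} is at most $1/8$. Before $t^*$ all donor means lie in
$[-1/4,1/4]$, so Assumption~\ref{a:bound} holds.

\paragraph{Step 7 (Testing bound).}
If $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/8$, every estimator satisfies
\[
\mathbb P_+(\hat\theta\le0)+\mathbb P_-(\hat\theta>0)\ge7/8 .
\]
In one of the two models, then, with probability at least $7/16-1/16=3/8$,
both $\mathcal E$ occurs and $|\hat\theta-\ATT|\ge\pi y$. Hence some fixed value
of $f$ in $\mathcal E$ gives a process with non-random means for which
\begin{equation}\label{e:lower}
\E|\hat\theta-\ATT|\ge\tfrac38\pi y\ge\pi\chi s\sqrt c/C,
\end{equation}
using $P\le2/c$. This process belongs to $\mathcal M$. Since
$s\ge\sqrt{\ell(L)}/C_\alpha$, the lower bound follows.
\end{proof}

\subsection{Theorem~\ref{t:floor}}

\begin{proof}
For the lower bounds, use Steps 4, 5 and 7 of Section~\ref{s:minimax}. By
\eqref{e:lower}, it suffices in each class to obtain
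$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/8$ with $s$ an absolute constant.

\paragraph{Step 1 (Time-varying shock laws).}
Take $\lambda=1$, $s=1/8$, $\kappa=1$, and let $G$ be a random sign. Given $f$,
let each coupled donor's outcome, net of the shift at $t^*$, be an independent
$\{-1,1\}$-valued variable with the prescribed mean. The shocks are bounded
and have variance at most one, and Assumption~\ref{a:bound} holds. With $f$
random, the two signs in a couple have means zero and expected product $-2s^2$
in both models. These moments determine their joint law, so
$\mathbb P_+=\mathbb P_-$.

\paragraph{Step 2 (Private trends).}
Take $\lambda=0$, with $s$, $\kappa$ and $G$ as in Step~1. In each couple, give
the donor with loading one no shock. Give the donor with loading zero shocks
distributed as $sG$. Assumptions~\ref{a:bound} and~\ref{a:shock} hold. Net of
the shift, the couple's outcomes are two independent copies of $sG$ in both
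models. Again $\mathbb P_+=\mathbb P_-$.

\paragraph{Step 3 (Slowly growing trend gaps).}
Use the Gaussian shocks and the quadrature law of Step~6 in
Section~\ref{s:minimax}, now with $s=1/16$ and
$\kappa=\lceil\log_4(16NT)\rceil$. The right side of \eqref{e:tv} is at most
$1/8$. The trend gaps are at most $\sqrt\kappa$. Since $N\le T^{1/32}$, this is
at most $\sqrt{\log T}$ for large $L$.

\paragraph{Step 4 (The ordinary weights).}
Make all three relaxations, so that $|X_{it}|\le\sqrt{\log T}$ for $t<T_j$. Put
$\hat v_i=L_j^{-1}\sum_{t<T_j}\varepsilon_{it}^2$. For any contrast $a$,
\[
\frac1{L_j}\sum_{t<T_j}(a^\top Z_t)^2
=\sigma_j^2(a)+\sum_ia_i^2\hat v_i+a^\top Ea,
\]
where
\[
E_{il}=\frac1{L_j}\sum_{t<T_j}
\bigl(X_{it}\varepsilon_{lt}+X_{lt}\varepsilon_{it}
+1\{i\ne l\}\varepsilon_{it}\varepsilon_{lt}\bigr)
-\bar\varepsilon_i\bar\varepsilon_l .
\]
With $p=2$, independence gives $\E[\varepsilon_{it}^2\varepsilon_{lt}^2]\le1$
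for $i\ne l$. Also $\E\bar\varepsilon_i^2\le r_L^2$. By \eqref{e:avg},
$\E|E_{il}|\le Cr_L\sqrt{\log T}$.

Let $\hat\beta$ correspond to the ordinary weights. Compare the criterion at
$\hat\beta$ and at $\beta$. The term $\hat v_0$ cancels, leaving
\[
\sigma_j^2(\hat\beta)\le\sum_{i=1}^Nw_{ij}^2\hat v_i+8\max_{i,l}|E_{il}| .
\]
So $\E\sigma_j^2(\hat\beta)\le c+CN^2r_L\sqrt{\log T}$. By
Assumption~\ref{a:scheme} and $c\ge1/N$, this is at most $2c$ for
$L\ge C_\alpha$. The upper bound follows from \eqref{e:reduce} and
\eqref{e:noise}.
\end{proof}

\begin{thebibliography}{}

\bibitem[Abadie et~al.(2010)]{abadie2010}
Abadie, A., Diamond, A., and Hainmueller, J. (2010).
Synthetic control methods for comparative case studies: Estimating the effect
of California's tobacco control program.
\emph{Journal of the American Statistical Association}, 105(490):493--505.

\bibitem[Arkhangelsky et~al.(2021)]{arkhangelsky2021}
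Arkhangelsky, D., Athey, S., Hirshberg, D.~A., Imbens, G.~W., and Wager, S.
(2021). Synthetic difference-in-differences.
\emph{American Economic Review}, 111(12):4088--4118.

\bibitem[Ben-Michael et~al.(2022)]{benmichael2022}
Ben-Michael, E., Feller, A., and Rothstein, J. (2022).
Synthetic controls with staggered adoption.
\emph{Journal of the Royal Statistical Society: Series B}, 84(2):351--381.

\bibitem[Ben-Moshe(2021)]{benmoshe2021}
Ben-Moshe, D. (2021).
Identification of linear regressions with errors in all variables.
\emph{Econometric Theory}, 37(4):633--663.

\bibitem[Doudchenko and Imbens(2016)]{doudchenko2016}
Doudchenko, N. and Imbens, G.~W. (2016).
Balancing, regression, difference-in-differences and synthetic control
methods: A synthesis. NBER Working Paper 22791.

\bibitem[Ferman(2021)]{ferman2021}
Ferman, B. (2021).
On the properties of the synthetic control estimator with many periods and
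many controls.
\emph{Journal of the American Statistical Association}, 116(536):1764--1772.

\bibitem[Ferman and Pinto(2021)]{fermanpinto2021}
Ferman, B. and Pinto, C. (2021).
Synthetic controls with imperfect pretreatment fit.
\emph{Quantitative Economics}, 12(4):1197--1221.

\bibitem[Gassiat et~al.(2022)]{gassiat2022}
Gassiat, \'E., Le~Corff, S., and Leh\'ericy, L. (2022).
Deconvolution with unknown noise distribution is possible for multivariate
signals. \emph{Annals of Statistics}, 50(1):303--323.

\bibitem[Guggisberg(2025)]{guggisberg2025}
Guggisberg, M. (2025).
Consistency of an intercept-shifted synthetic-control estimator under weighted
parallel trends. arXiv preprint, August 2025.

\bibitem[Hirshberg(2021)]{hirshberg2021}
Hirshberg, D.~A. (2021).
Least squares with error in variables. arXiv:2104.08931.

\bibitem[Kagan et~al.(1973)]{kagan1973}
Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973).
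\emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Kotekal(2024)]{kotekal2024}
Kotekal, S. (2024).
Variance estimation in compound decision theory under boundedness.
\emph{Advances in Neural Information Processing Systems}, 37.

\bibitem[Liu(2025)]{liu2025}
Liu, Y. (2025). Synthetic parallel trends. arXiv:2511.05870.

\bibitem[Meister(2007)]{meister2007}
Meister, A. (2007). Deconvolving compactly supported densities.
\emph{Mathematical Methods of Statistics}, 16(1):63--76.

\bibitem[Reiers{\o}l(1950)]{reiersol1950}
Reiers{\o}l, O. (1950).
Identifiability of a linear relation between variables which are subject to
error. \emph{Econometrica}, 18(4):375--389.

\bibitem[Shi et~al.(2023)]{shi2023}
Shi, X., Li, K., Miao, W., Hu, M., and Tchetgen~Tchetgen, E. (2023).
Theory for identification and inference with synthetic controls: A proximal
causal inference framework. arXiv:2108.13935.

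\bibitem[Szeg\H{o}(1975)]{szego1975}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition.
American Mathematical Society.

\bibitem[Wu and Yang(2020)]{wuyang2020}
Wu, Y. and Yang, P. (2020).
Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Annals of Statistics}, 48(4):1981--2007.

\end{thebibliography}
\end{document}
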